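# A SHORT CONVERGENCE PROOF FOR TRIANGULAR DECOMPOSITION METHODS ON REDUCIBLE NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the local convergence theorems of Dennis, Martínez, and Zhang [*SIAM J. Optim.*, 4 (1994), pp. 358–382] for block lower triangular nonlinear systems. As in their work, the diagonal Jacobian blocks are assumed to be nonsingular and Lipschitz at the solution, and the dependence on earlier blocks is subject only to a Lipschitz-type condition. They showed that Gauss–Seidel sweeps with $q$ inner steps converge locally and linearly if the diagonal blocks are approximated well enough, and with order $q+1$ if these blocks are evaluated once per sweep. Here both results are read off from one estimate, which is proved by one induction along the sweep. Their theorem on the Jacobi–Newton method follows from a two-term recurrence. Every conclusion of the three theorems is recovered, with explicit constants.

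**Key words.** block triangular systems, Gauss–Seidel–Newton method, Jacobi–Newton method, local convergence

**AMS subject classification.** 65H10

## 1. Introduction.

We are concerned with a nonlinear system $F(x)=0$ of the form

$$F_i(x_1,\dots,x_i)=0,\qquad i=1,\dots,m, \tag{1.1}$$

where $x_i$ and the values of $F_i$ lie in $R^{n_i}$. A sparse reducible system takes this form once its equations and unknowns have been reordered (see Duff [2] and Tarjan [8]). Dennis, Martínez, and Zhang [1] proposed to sweep through the blocks of (1.1), taking $q$ Newton-like steps on each. Their main result, Theorem 5.3, is that one evaluation of each diagonal Jacobian block per sweep gives local convergence of order $q+1$. It needs nonsingularity and Lipschitz conditions at the solution, but no off-diagonal derivatives. It rests on their Theorem 5.2, on linear convergence with approximate Jacobian blocks. A third result, Theorem 5.4, treats the Jacobi–Newton method.

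The proofs of the two Gauss–Seidel theorems in [1] use four double inductions. The first constructs $mq$ auxiliary functions, and the second uses them to keep the iterates near the solution. The other two construct arrays of constants, one for each version of the method. The Jacobi–Newton theorem takes a further double induction over families of monomials. Our purpose is to prove all three theorems at full strength without these constructions. We use no result of [1], and our only analytic tool is the mean value inequality.

Several ingredients are not new. The one-step estimate, Lemma 4.1 below, is inequality (5.11) of [1], and we prove it by the same splitting. For a single block, the order $q+1$ is the classical result of Shamanskii [7], and its derivation from a one-step estimate is standard (see Kelley [3, Chap. 5]). Giving the blocks geometrically growing weights is the usual way to make the off-diagonal part of a triangular matrix small (see Ortega and Rheinboldt [6, §2.2]). What we add is an induction hypothesis that yields at once the existence of the iterates, the linear rate, and the order $q+1$, together with a similar shortcut for the Jacobi–Newton method.

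Later work on (1.1) includes the scheme of Krejić, Lopes, Martínez, and Pérez [4], in which each block may have its own iterative solver, and the globally convergent inexact Newton method of Krejić and Martínez [5]. Those papers propose other algorithms, and we have not compared our argument with theirs. The proof in [1] is the only earlier proof of the three theorems that we know.

## 2. The stationary Newton method.

To motivate the argument, suppose that there is one block and that we take $q$ steps

$$u^{\nu+1}=u^\nu-B^{-1}F(u^\nu)$$

near a nonsingular root $x^*$. Each step multiplies the error by at most a factor $\theta$ proportional to $|B-F'(x^*)|+|u^0-x^*|$. After $\nu$ steps the error is therefore at most $\theta^\nu|u^0-x^*|$. If $B$ is close to $F'(x^*)$, then $\theta$ is small and convergence is linear. If $B=F'(u^0)$, then $\theta$ is of the order of the initial error, and the same bound gives order $q+1$.

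With several blocks, each block also inherits an error from its predecessors. But the predecessors have already completed all $q$ of their steps. Their error thus carries the factor $\theta^q$, which is at least as small as any factor $\theta^\nu$ that the current block has to attain. This suggests that the one-block bound survives, at the price of a constant factor per block. Lemma A1 proves this. It bounds the whole point at which $F_i$ is evaluated, so no separate argument is needed to keep that point in the domain.

The methods are defined in §3 and the theorems are stated in §4. Section 5 gives an example on the sharpness of the main theorem, and §6 is a summary. The Appendix contains the proofs of the theorems.

## 3. Variants of nonlinear Gauss–Seidel and Jacobi.

We write $\bar x_i=(x_1,\dots,x_i)$ and $J_i=\partial F_i/\partial x_i$. The integer $q\ge1$ is fixed.

### 3.1. The general $q$-step method.

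Sweep $k$ computes $x^{k+1}$ from $x^k$ by treating the blocks $i=1,\dots,m$ in turn. On block $i$, set $x_i^{k(0)}=x_i^k$, compute

$$x_i^{k(\nu+1)}=x_i^{k(\nu)}-[B_i^{k(\nu)}]^{-1}F_i(z_i^{k,\nu}),\qquad \nu=0,\dots,q-1, \tag{3.1}$$

and set $x_i^{k+1}=x_i^{k(q)}$. Here $B_i^{k(\nu)}$ is an $n_i\times n_i$ matrix, and

$$z_i^{k,\nu}=(\bar x_{i-1}^{k+1},\,x_i^{k(\nu)}),\qquad \nu=0,\dots,q,$$

is the current point. In particular, $z_i^{k,q}=\bar x_i^{k+1}$ and $z_m^{k,q}=x^{k+1}$.

### 3.2. The Gauss–Seidel–Newton methods.

The Gauss–Seidel–Newton method evaluates $J_i$ on arrival at block $i$:

$$B_i^{k(\nu)}=J_i(z_i^{k,0}). \tag{3.2}$$

The modified method evaluates all the diagonal blocks before the sweep begins:

$$B_i^{k(\nu)}=J_i(\bar x_i^k). \tag{3.3}$$

### 3.3. The Jacobi–Newton method.

This method updates the blocks independently:

$$x_i^{k+1}=x_i^k-J_i(\bar x_i^k)^{-1}F_i(\bar x_i^k),\qquad i=1,\dots,m. \tag{3.4}$$

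## 4. Convergence results.

Fix any norm $|\cdot|$ on each $R^{n_i}$, and use the same symbol for the induced matrix norm. Put $\|\bar x_i\|=|x_1|+\dots+|x_i|$, with $\|\bar x_0\|=0$.

Throughout, we assume that $F(x^*)=0$ and that there are constants $\epsilon_1,\Gamma,L>0$ and $\alpha\ge0$ with the following properties. For each $i$, both $F_i$ and $J_i$ are defined on the ball $\|\bar x_i-\bar x_i^*\|\le\epsilon_1$. The matrix $A_i=J_i(\bar x_i^*)$ is nonsingular, with

$$|A_i^{-1}|<\Gamma. \tag{4.1}$$

On the same ball,

$$|J_i(\bar x_i)-A_i|\le L\|\bar x_i-\bar x_i^*\| \tag{4.2}$$

and, for $j<i$,

$$|F_i(x_1,\dots,x_j,\dots,x_i)-F_i(x_1,\dots,x_j^*,\dots,x_i)|\le\alpha|x_j-x_j^*|. \tag{4.3}$$

All these assumptions are among those of [1, §5], with the same constants. We define

$$\eta=\min_i|A_i^{-1}|^{-1}-\Gamma^{-1}>0,\qquad K=2(1+\Gamma\alpha)\ge2.$$

In the proofs we translate the variables so that $x^*=0$.

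**LEMMA 4.1.** *If $\|\bar x_i-\bar x_i^*\|\le\epsilon_1$ and $|B-A_i|\le\eta$, then $B$ is nonsingular and $x_i^+=x_i-B^{-1}F_i(\bar x_i)$ satisfies*

$$|x_i^+-x_i^*|\le\Gamma\big(|B-A_i|+L|x_i-x_i^*|\big)|x_i-x_i^*|+\Gamma\alpha\|\bar x_{i-1}-\bar x_{i-1}^*\|.$$

*Proof.* For every $v$ we have $|Bv|\ge|A_iv|-\eta|v|\ge|v|/\Gamma$. So $B$ is nonsingular and $|B^{-1}|\le\Gamma$. Now write

$$Bx_i^+=(B-A_i)x_i+\big[A_ix_i-F_i(0,x_i)\big]+\big[F_i(0,x_i)-F_i(\bar x_{i-1},x_i)\big].$$

The first bracket has norm at most $L|x_i|^2$, by (4.2) and the mean value inequality for $t\mapsto tA_ix_i-F_i(0,tx_i)$ on $[0,1]$. For the second, replace $x_1,\dots,x_{i-1}$ by zero one at a time. The intermediate points stay in the ball, so (4.3) gives the bound $\alpha\|\bar x_{i-1}\|$. □

The next three statements contain Theorems 5.2, 5.3, and 5.4 of [1], respectively.

**THEOREM 4.2.** *Assume (4.1)–(4.3), and let $0<r<1$. There are $\epsilon_2,\delta>0$, independent of $q$, with the following property. If $\|x^0-x^*\|\le\epsilon_2$ and every matrix in (3.1) satisfies*

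$$|B_i^{k(\nu)}-A_i|\le\delta, \tag{4.4}$$

*then the iteration is well defined and $x^k\to x^*$. For all $k\ge0$ and $1\le i\le m$,*

$$|x_i^{k(\nu)}-x_i^*|\le\frac rm\|\bar x_i^k-\bar x_i^*\|,\qquad\nu=1,\dots,q, \tag{4.5}$$

$$|x_i^{k+1}-x_i^*|\le\frac rm\|\bar x_i^k-\bar x_i^*\|,\qquad \|x^{k+1}-x^*\|\le r\|x^k-x^*\|, \tag{4.6}$$

*and, for $\nu=0,\dots,q-1$,*

$$|x_i^{k(\nu+1)}-x_i^*|\le\Gamma\big(|B_i^{k(\nu)}-A_i|+L|x_i^{k(\nu)}-x_i^*|\big)|x_i^{k(\nu)}-x_i^*|+\Gamma\alpha\|\bar x_{i-1}^{k+1}-\bar x_{i-1}^*\|. \tag{4.7}$$

*Proof.* This is deferred to the Appendix.

The main theorem concerns the two methods of §3.2.

**THEOREM 4.3.** *Assume (4.1)–(4.3), and let the matrices in (3.1) be given by (3.2) or (3.3). There is $\epsilon_3>0$, independent of $q$, such that the iteration is well defined and $x^k\to x^*$ whenever $\|x^0-x^*\|\le\epsilon_3$. In that case, with $c_1=K^m\max\{1,4\Gamma LK^m\}^q$, we have for all $k\ge0$ and $1\le i\le m$*

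$$|x_i^{k(\nu)}-x_i^*|\le c_1\|\bar x_i^k-\bar x_i^*\|^{\nu+1},\qquad\nu=0,\dots,q, \tag{4.8}$$

$$|x_i^{k+1}-x_i^*|\le c_1\|\bar x_i^k-\bar x_i^*\|^{q+1},\qquad\|x^{k+1}-x^*\|\le c_1\|x^k-x^*\|^{q+1}. \tag{4.9}$$

*Proof.* This is deferred to the Appendix.

For the Jacobi–Newton method, quadratic convergence appears when the blocks are read with staggered iteration indices.

**THEOREM 4.4.** *Assume (4.1)–(4.3). There are $\epsilon_4,c_2,c_3>0$ with the following property. If $\|x^0-x^*\|\le\epsilon_4$, then the iteration (3.4) is well defined, $x^k\to x^*$, and*

$$|x_i^{k+1}-x_i^*|\le c_2\sum_{j=1}^i|x_j^{k-i+j}-x_j^*|^2,\qquad 1\le i\le m,\quad k\ge i-1. \tag{4.10}$$

*In addition, the vectors $y^k=(x_1^k,x_2^{k+1},\dots,x_m^{k+m-1})$ satisfy*

$$\|y^{k+1}-x^*\|\le c_3\|y^k-x^*\|^2,\qquad k\ge0. \tag{4.11}$$

*Proof.* This is deferred to the Appendix.

## 5. An example.

The constant $c_1$ grows exponentially with $m$. To see that this cannot be avoided in general, take scalar blocks, let $\alpha>0$, and put

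$$F_1=x_1+\tfrac12x_1^2,\qquad F_i=x_i-\alpha(x_1+\dots+x_{i-1}),\quad i=2,\dots,m.$$

For every $m$, the assumptions hold with $x^*=0$, $\epsilon_1=1/4$, $\Gamma=2$, and $L=1$.

Start either method of §3.2 at $x^0=(t,0,\dots,0)$, with $t>0$ small. The inner iterates $u_\nu=x_1^{0(\nu)}$ obey

$$u_0=t,\qquad u_{\nu+1}=\frac{u_\nu(t-u_\nu/2)}{1+t},$$

so $u_\nu\sim t^{\nu+1}/2$ as $t\to0$, for each $\nu\ge1$. Each later block is solved exactly by its first step, and hence $\|x^1\|=(1+\alpha)^{m-1}u_q$. It follows that

$$\lim_{t\to0^+}\frac{\|x^1\|}{\|x^0\|^{q+1}}=\frac{(1+\alpha)^{m-1}}2.$$

Thus the exponent in (4.9) cannot be raised, and any constant valid for this system is at least $(1+\alpha)^{m-1}/2$.

## 6. Summary and future research.

Under (4.1)–(4.3), the linear and higher-order theorems of [1] are two cases of one bound on a sweep. The Jacobi–Newton theorem follows from the same one-step estimate after a summation over the blocks. The results are local, as in [1]. We chose the constants to keep the proofs short, and we have not determined their best values.

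## A. Proofs of the convergence results.

Recall that $x^*=0$. We use the convention $0^0=1$.

**LEMMA A1.** *Given $x^k$ and $\delta\ge0$, put*

$$R_i=K^i\|\bar x_i^k\|,\qquad\theta_i=2\Gamma(\delta+2LR_i),$$

*and suppose that*

$$R_m\le\epsilon_1,\qquad\theta_m\le\min\{1,2\Gamma\eta\}. \tag{A.1}$$

*Suppose also that each matrix of sweep $k$ satisfies one of (4.4), (3.2), and (3.3). Then the sweep is well defined, and*

$$\|z_i^{k,\nu}\|\le\theta_i^\nu R_i,\qquad i=1,\dots,m,\quad\nu=0,\dots,q. \tag{A.2}$$

*Proof.* Both $R_i$ and $\theta_i$ are nondecreasing in $i$, so (A.1) holds with any $i$ in place of $m$. We use induction over the points $z_i^{k,\nu}$ in the order in which they are computed.

On arrival at block $i$, the inherited error $p=\|\bar x_{i-1}^{k+1}\|$ satisfies

$$p\le\theta_i^qR_i/K. \tag{A.3}$$

Indeed, $p=0$ if $i=1$. Otherwise $p=\|z_{i-1}^{k,q}\|\le\theta_{i-1}^qR_{i-1}$, and $R_{i-1}\le R_i/K$. Since also $|x_i^k|\le R_i/K$, we obtain

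$$\|z_i^{k,0}\|=p+|x_i^k|\le2R_i/K\le R_i.$$

Now suppose that (A.2) is known up to $z_i^{k,\nu}$, where $\nu<q$. The points $\bar x_i^k$, $z_i^{k,0}$, and $z_i^{k,\nu}$ have norm at most $R_i\le\epsilon_1$. So, by (4.4) or (4.2), each of the three choices of matrix gives

$$|B_i^{k(\nu)}-A_i|+L|x_i^{k(\nu)}|\le\delta+2LR_i=\frac{\theta_i}{2\Gamma}\le\eta.$$

By Lemma 4.1 the next step is defined, and

$$
\begin{aligned}
\|z_i^{k,\nu+1}\|=|x_i^{k(\nu+1)}|+p
&\le\tfrac12\theta_i|x_i^{k(\nu)}|+(1+\Gamma\alpha)p\\
&\le\tfrac12\theta_i^{\nu+1}R_i+\tfrac12\theta_i^qR_i\\
&\le\theta_i^{\nu+1}R_i.
\end{aligned}
$$

The second line uses (A.2), (A.3), and $1+\Gamma\alpha=K/2$. The third uses $\theta_i\le1$ and $\nu+1\le q$. □

*Proof of Theorem 4.2.* Take

$$\tau=\min\Big\{2\Gamma\eta,\frac r{mK^m}\Big\},\qquad\delta=\frac\tau{4\Gamma},\qquad\epsilon_2=K^{-m}\min\Big\{\epsilon_1,\frac\tau{8\Gamma L}\Big\}.$$

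If $\|x^k\|\le\epsilon_2$, then $R_m\le\epsilon_1$ and $\theta_m\le\tau$, so (A.1) holds. Lemma A1 gives

$$\|z_i^{k,\nu}\|\le\tau K^m\|\bar x_i^k\|\le\frac rm\|\bar x_i^k\|,\qquad\nu=1,\dots,q. \tag{A.4}$$

This contains (4.5) and (4.6), because $x_i^{k(\nu)}$ is the last block of $z_i^{k,\nu}$ and $x^{k+1}=z_m^{k,q}$. In particular $\|x^{k+1}\|\le r\|x^k\|\le\epsilon_2$. Hence the argument applies to every sweep, and $x^k\to0$. Finally, (4.7) is Lemma 4.1 at the point $z_i^{k,\nu}$, which applies since $\|z_i^{k,\nu}\|\le\epsilon_1$ and $\delta\le\eta$. □

*Proof of Theorem 4.3.* Let $\tau$ and $\epsilon_3=\epsilon_2$ be the numbers just defined for $r=1/2$, but use Lemma A1 with $\delta=0$. If $\|x^k\|\le\epsilon_3$, we still have $R_m\le\epsilon_1$ and $\theta_m\le\tau$. So (A.4) holds, every sweep is well defined, and $x^k\to0$. Now $\theta_i=4\Gamma LK^i\|\bar x_i^k\|$, and (A.2) reads

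$$\|z_i^{k,\nu}\|\le K^i(4\Gamma LK^i)^\nu\|\bar x_i^k\|^{\nu+1}\le c_1\|\bar x_i^k\|^{\nu+1},\qquad\nu=0,\dots,q.$$

This contains (4.8) and (4.9). □

*Proof of Theorem 4.4.* Write $e_i^k=|x_i^k|$ and $E_i^k=\|\bar x_i^k\|$, so that $E_0^k=0$. Put

$$b=2\Gamma L,\qquad M=mK,\qquad\rho=\min\Big\{\epsilon_1,\frac\eta L,\frac1{4b}\Big\},\qquad\epsilon_4=\frac{\rho}{(4M)^m}.$$

Suppose that $\|x^k\|\le\rho$. Then $|J_j(\bar x_j^k)-A_j|\le L(E_{j-1}^k+e_j^k)\le\eta$ for every $j$. By Lemma 4.1, $x^{k+1}$ is defined and

$$e_j^{k+1}\le b(e_j^k)^2+(\Gamma Le_j^k+\Gamma\alpha)E_{j-1}^k\le b(e_j^k)^2+\tfrac12KE_{j-1}^k.$$

Sum over $j\le i$, using $b(e_j^k)^2\le e_j^k/4$ for $j<i$. Since $1/4+mK/2\le M$, we get

$$E_i^{k+1}\le b(e_i^k)^2+ME_{i-1}^k. \tag{A.5}$$

We claim that, for every $k$,

$$E_i^k\le2^{-k}(4M)^i\epsilon_4,\qquad i=1,\dots,m. \tag{A.6}$$

This is clear for $k=0$. If it holds for $k$, then $\|x^k\|\le\rho$, so (A.5) is valid. Each term on the right of (A.5) is at most one quarter of the right side of (A.6), which proves the claim for $k+1$. Thus the iteration is well defined, $x^k\to0$, and (A.5) holds for all $k$.

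For $k\ge i-1$, applying (A.5) $i$ times gives

$$e_i^{k+1}\le E_i^{k+1}\le b\sum_{j=1}^iM^{i-j}(e_j^{k-i+j})^2.$$

This proves (4.10) with $c_2=bM^{m-1}$. For any $k\ge0$, use (4.10) with $k+i-1$ in place of $k$ to obtain

$$e_i^{k+i}\le c_2\sum_{j=1}^i(e_j^{k+j-1})^2\le c_2\|y^k\|^2.$$

Summing over $i$ proves (4.11) with $c_3=mc_2$. □
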